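\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{as}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Chart-GAN: Minimax Optimal Learning of Smooth Generators\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) models data as the image $g(U)$ of a $d$-dimensional latent vector. For $\beta$-H\"older maps $g$ the minimax Wasserstein rate is $n^{-\beta/(2\beta+d-2)}$, but the published estimators that attain it for general $g$ are intractable. The difficulty is that the image of $g$ need not be a manifold: it can fold, cross itself and collapse. We prove that in fixed dimensions, for every $\beta\ge1+d^2/2$, the minimax rate is attained up to logarithms in polynomial time, with no assumption on $g$ besides smoothness. If the Jacobian of $g$ loses at most $\kappa$ ranks, $\beta\ge1+\kappa d/2$ suffices, so self-intersecting immersions are covered for every $\beta>1$. The same estimator is optimal for all H\"older losses of order at least one. It is a GAN whose generator is regularized by semialgebraic charts and whose training converges globally. The main ingredient is a structure theorem: at every fine noise level, the data density is nearly polynomial on few charts, each of bounded algebraic complexity.
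\end{abstract}

\section{Introduction}
Generative adversarial networks (GANs) \cite{goodfellow} learn a distribution by letting a generator compete with a discriminator. They rest on the belief that high-dimensional data are a smooth function of a few latent variables. A theory of GANs should say whether this belief is enough for learning, with the fewest possible samples and with a training procedure that provably finishes.

Three things can go wrong: $a)$ \emph{missing modes}: the generator may ignore part of the data, $b)$ \emph{memorization}: it may do no better than the empirical distribution, and $c)$ \emph{non-convergence}: training may never reach a good solution. Li et al.\ \cite{mrgan} proposed to address such failures by regularizing the generator with the geometry of the data manifold. Their analysis concerns the value of the objective, approximate equilibria and local stability. It does not bound the distance between the learned and the true distribution, and it leaves global convergence open.

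We study the whole question in the standard statistical model, where the data are $g(U)$, with $U$ uniform on $[0,1]^d$ and $g$ an unknown $\beta$-H\"older map. In this model there is in general no data manifold to estimate. Many sheets may pass through one point, and the density may be infinite. Our idea is to replace the manifold by a list of all charts of bounded algebraic complexity. The list has polynomial size, and we show that a few of its members describe the data. A regularizer then forces the generator to cover every chart about as well as the data do, without ever deciding which charts are the right ones.

\subsection{Related Work}
The empirical distribution has Wasserstein error $O(n^{-1/d})$ in this model, and Schreuder et al.\ \cite{schreuder} obtained that rate for GANs. Chae \cite{chae} proved the upper bound $n^{-\beta/(2\beta+d)}$ and the lower bound $n^{-\beta/(2\beta+d-2)}$. The closest work is that of St\'ephanovitch, Aamari and Levrard \cite{sal}, whose Theorem 4.1 matches the lower bound up to logarithms. Their discriminator class contains an optimal potential for every pair of generators, and they describe it as not computable in practice. They obtain neural discriminators by assuming that $g$ is an embedding with positive reach, and the estimator is then still a global solution of a nonconvex game. For general $g$, the best published polynomial-time guarantee that we know is $n^{-1/d}$.

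Optimal rates are also known for smooth densities \cite{nwb} and for densities on embedded manifolds \cite{divol,tangyang,steph}. Recent work treats diffusion models on manifolds \cite{fu}, unions of manifolds \cite{martinez}, and flow matching for noisy latent generators \cite{hao}. These results assume regular geometry or exact minimization of an empirical risk. On the optimization side, approximate equilibria exist \cite{arora} and gradient dynamics can be locally stable \cite{nagarajan}, but even mean-field descent-ascent can oscillate \cite{mourrat}.

Our proofs borrow from several sources. Replacing a smooth map by Taylor polynomials and parametrizing the resulting semialgebraic sets is the method of Yomdin and Gromov \cite{yomdin87,gromov}. Holomorphic parametrizations, and bounds obtained from omitted values, come from \cite{yomdin08,bn}. Keeping each cell of bounded complexity while the number of functions grows is the idea of vertical decomposition \cite{cegs}. The training rule adapts specialist experts \cite{freund}, their use for overlapping groups \cite{tosh}, the update of \cite{cms} and defensive forecasting \cite{vovk}. Online learning was applied to GANs in \cite{grnarova}, and adding noise to singular data was advocated in \cite{arjovsky}.

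\subsection{Contribution}
Throughout, the dimensions and the smoothness are fixed.
\begin{itemize}
\item We give a polynomial-time estimator that attains the minimax rate, up to logarithms, over all $\beta$-H\"older generators with $\beta\ge1+d^2/2$. In particular, for every $\eta>0$, every $C^\infty$ generator can be learned in polynomial time with error $O(n^{-1/2+\eta})$.
\item We show that $\beta\ge1+\kappa d/2$ suffices when the generator collapses at most $\kappa$ dimensions. For immersions this is no restriction.
\item One estimator is optimal for all H\"older losses of order $\gamma\ge1$, and it tolerates bounded noise. For general generators, \cite{sal} uses a different estimator for each $\gamma$.
\item We prove a structure theorem for images of smooth maps, and a global convergence bound for training that holds for any data distribution.
\end{itemize}
We do not attain the minimax rate for $\beta<1+\kappa d/2$, where we prove a slower one. The result is about computational complexity: the exponent of the running time is very large, and the learned generator is a table of probabilities.

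\section{Preliminaries}
\subsection{Smooth Generators and Adversarial Losses}
We write $d\ge3$ for the latent dimension, $D$ for the data dimension and $\beta>1$ for the smoothness. A map has \emph{$\beta$-H\"older norm} at most $L$ if its derivatives up to order $s=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-H\"older with constant $L$. For $\gamma\ge1$ let
\[
d_\gamma(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f:\RR^D\to\RR\text{ has $\gamma$-H\"older norm at most }1\Big\}.
\]
For measures in a ball of radius $R\ge1$, the Wasserstein distance satisfies $d_1\le W_1\le CR\,d_1$.

We observe $2n$ independent samples from $\mu$, split into a \emph{pilot} half and a \emph{training} half. Put $\Lambda=\lceil\log^2n\rceil$. Constants $C$ depend only on $d,D,\beta,\gamma$ and the constant $L$ of Assumption \ref{as:gen}, and $n$ is large in terms of these. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in everything else.

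\subsection{Semialgebraic Geometry}
A subset of $\RR^k$ has \emph{complexity} at most $b$ if $k\le b$ and it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. The real coefficients are unrestricted. A set is \emph{tame} if its complexity is bounded in terms of $d,D,\beta$ only, and a map is tame if its graph is. We use these standard facts \cite{bpr,vdd}.
\begin{enumerate}[label=(T\arabic*)]
\item A set defined from tame sets by a first-order formula of bounded length is tame, and a quantifier-free description of it can be computed.
\item A tame subset of $\RR^a\times\RR^k$ has a tame section over its projection to $\RR^a$.
\item A tame function of one variable has a bounded number of discontinuities.
\item The sign patterns of $m$ polynomials of bounded degree in a bounded number of variables are $m^{O(1)}$ in number, and can be listed in polynomial time.
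\end{enumerate}

\section{Chart Regularized GAN (Chart-GAN)}
\subsection{Geometry without a Manifold}
A singular distribution has a density once noise of size $r$ is added, and an $L^1$ error in that density costs only $r$ times as much in $W_1$. For large $r$ the smoothed empirical distribution is accurate enough. To beat $n^{-1/d}$, however, we must also estimate the density when $r$ is below the spacing of the sample. This is possible only in coordinates along which the density varies slowly. Charts supply such coordinates.

\subsection{Proposed GAN Architecture}
The inputs include the collapse index $\kappa$ and the noise bound $\sigma$ of Section \ref{sec:as}. Set
\[
h=n^{-1/(d+\max\{2\beta-2,\,\kappa d\})},\qquad \eps=h^\beta,\qquad M=(\Lambda+1)^{d+D},
\]
and note that $\eps\ge n^{-1/2}$.

\textbf{Noise Levels.} The levels are the numbers $r=2^{-i}$ in $[\eps,1]$. Let $Z=n^{-1}\mathbb Z^D\cap[-2\Lambda,2\Lambda]^D$. The channel $\Phi_r$ adds $N(0,r^2I)$ noise, rounds to the nearest point of $Z$, and with probability $1/n$ replaces the result by a uniform point of $Z$. We build an estimate $\hat q_r$ of $\Phi_r\mu$ at each level. For $r>h$ it is $\Phi_r\mu_n$, where $\mu_n$ is the empirical distribution of the training half.

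Now fix $r\le h$ and write $p=\Phi_r\mu$. Passing the data through $\Phi_r$ gives a pilot histogram $\hat p$ and independent training points $Y_1,\dots,Y_n\sim p$.

\textbf{Charts.} Let $b$ be the constant of Theorem \ref{thm:atlas}. A \emph{chart} is a set $\Gamma\subset\RR^D\times[-1,1]^{d+D}$ of complexity at most $b$. Its \emph{domain} is its projection to $\RR^D$, and $V_\Gamma$ is the part of $Z$ in the domain. Tile $[-1,1]^{d+D}$ by an ordered list of boxes of side $\omega=1/(n^2|Z|)$. For $z\in V_\Gamma$, let $\chi_\Gamma(z)$ be the center of the first box that meets the fiber of $\Gamma$ over $z$.

We identify charts with the same $(V_\Gamma,\chi_\Gamma)$. By (T1), whether the fiber over a given $z$ meets a given box is decided by the signs of boundedly many polynomials in the coefficients of $\Gamma$. By (T4), there are therefore $N=n^{O(1)}$ charts, and they can be listed in polynomial time.

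\textbf{Local Fits.} Let $W_\Gamma$ be the space of functions $P\circ\chi_\Gamma$ on $V_\Gamma$, where $P$ has degree at most $\Lambda$ in each variable. Its dimension is at most $M$. Starting from $V_0=V_\Gamma$, let $\Pi_i$ be the orthogonal projector of $\RR^{V_i}$ onto the restriction of $W_\Gamma$, and put
\[
V_{i+1}=\{z\in V_i:\Pi_i(z,z)>2M/|V_i|\}.
\]
Since $\operatorname{tr}\Pi_i\le M$, we have $|V_{i+1}|\le|V_i|/2$. Let $S_\Gamma$ be the matrix whose row $z\in V_i\setminus V_{i+1}$ is row $z$ of $\Pi_i$, padded with zeros. That row has squared Euclidean norm $\Pi_i(z,z)$. Hence
\begin{equation}\label{eq:S}
S_\Gamma w=w\ \ (w\in W_\Gamma),\qquad \max_z\sum_{z'}|S_\Gamma(z,z')|\le\sqrt{2M},\qquad \sum_{z,z'}S_\Gamma(z,z')^2\le CM\log n .
\end{equation}
The \emph{local fit} is deliberately an underestimate:
\[
w_\Gamma=(1-\delta)_+\,(S_\Gamma\hat p)_+\ \text{ on }V_\Gamma,\qquad w_\Gamma=0\ \text{ elsewhere},\qquad \delta=M\Lambda^2(\eps+\sigma)/r .
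\]

\textbf{Regularizer and Discriminators.} A generator is a probability vector $q$ on $Z$. Each chart defines a penalty and a discriminator,
\[
R_\Gamma(q)=\sum_z\frac{(w_\Gamma(z)-q(z))_+^2}{w_\Gamma(z)},\qquad f_\Gamma^q(z)=\Big(1-\frac{q(z)}{w_\Gamma(z)}\Big)_+ ,
\]
where both the summand and $f_\Gamma^q(z)$ are zero if $w_\Gamma(z)=0$. The penalty measures the mass on the chart that the generator misses, and the discriminator points to that mass. The game is
\[
\min_q\max_\Gamma\ \ \E_pf_\Gamma^q-\E_qf_\Gamma^q .
\]

\subsection{Chart Regularized Training}
The discriminator keeps weights on the charts, starting from $\pi_1=1/N$. For $t=1,\dots,n$,
\begin{align}
q_t&\in\arg\min_q\ \sum_\Gamma\pi_t(\Gamma)R_\Gamma(q),\label{eq:gen}\\
\pi_{t+1}(\Gamma)&=\pi_t(\Gamma)\Big(1+\tfrac18\big[f_\Gamma^{q_t}(Y_t)-\E_{q_t}f_\Gamma^{q_t}\big]\Big).\label{eq:disc}
\end{align}
The output of the level is $\hat q_r=\frac1n\sum_tq_t$. Problem \eqref{eq:gen} is convex, separable and piecewise quadratic, and is solved by sorting its breakpoints.

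\textbf{Merging the Levels.} Put $e_r=\sigma/r+r^{-d/2}n^{-1/2}$ for $r>h$, and $e_r=(\sigma+\eps)/r$ for $r\le h$. The final generator solves the linear program
\begin{equation}\label{eq:lp}
\hat\nu\in\arg\min_\nu\ \sum_r\|\Phi_r\nu-\hat q_r\|_1/e_r
\end{equation}
over probability vectors $\nu$ on $Z\cap[-\Lambda,\Lambda]^D$. An additive error of $1$ in the objective is allowed, so $O(\log n)$ bits per coefficient suffice. Time is counted in arithmetic operations and random draws.

\section{Theoretical Analysis}
All proofs are in the supplementary material.

\subsection{Assumptions}\label{sec:as}
\begin{as}\label{as:gen}
Let $U$ be uniform on $[0,1]^d$, $L\ge1$ and $0\le\kappa\le d$.
\begin{enumerate}[label=(\alph*)]
\item The map $g:\RR^d\to\RR^D$ has $\beta$-H\"older norm at most $L$.
\item $\Pr(|g(U)-x|\le t)\le L\,t^{d-\kappa}$ for all $x\in\RR^D$ and $t>0$.
\end{enumerate}
\end{as}
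Defining $g$ on $\RR^d$ is no restriction, since H\"older maps on the cube extend. Part (b) is \emph{vacuous for $\kappa=d$}, which is our main case. If the Jacobian of $g$ has rank at least $d-\kappa$ on the closed cube, then (b) holds for some $L$, by the implicit function theorem and compactness.

\begin{as}\label{as:data}
The distribution $\mu$ is the law of a vector $X$ with $|X-g(U)|\le\sigma\le1$ almost surely.
\end{as}
The noise may depend on $U$ in any way. The usual model is $\sigma=0$.

\subsection{Analytical Results}
\textbf{A Small Atlas.} The smoothed data may occupy about $r^{-d}$ balls of radius $r$. The first theorem shows that far fewer charts are needed when $\beta$ is large or $\kappa$ is small.

\begin{thm}\label{thm:atlas}
There is $b=b(d,D,\beta)$ with the following property. Under Assumption \ref{as:gen} there is a map $g_h$ with $\sup|g-g_h|\le C\eps$ such that, for every $r\in[\eps,h]$, the function
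\[
F(z)=\int_{[0,1]^d}\exp\Big(-\frac{|z-g_h(u)|^2}{2r^2}\Big)\,du
\]
admits $K\le\Lambda^Ch^{-d}(h/r)^{\kappa d/(\beta-1)}$ charts of complexity at most $b$ such that:
\begin{enumerate}[label=(\alph*)]
\item $F$ is negligible outside the union of their domains.
\item For each of these charts $\Gamma$ there is a polynomial $P$, of degree at most $\Lambda$ in each variable and bounded by $2$ on $[-1,1]^{d+D}$, such that $F(z)-P(y)$ is negligible for $(z,y)\in\Gamma$.
\item If $z,z'$ lie in the same domain, then $F(z)\le CF(z')$ up to a negligible term.
\end{enumerate}
\end{thm}

Level $r$ will contribute about $r\sqrt{K/n}$ to the Wasserstein error. This does not grow as $r$ decreases when the exponent of $h/r$ is at most $2$, that is, when $\beta\ge1+\kappa d/2$. It is essential that $b$ does not depend on $n$, since this keeps the list of charts polynomial.

\textbf{Equilibrium and Stable Training.} The good charts are unknown and may overlap heavily, and the fits on the other charts may be far from $p$. Training copes with this because it gives a separate guarantee for each chart.

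\begin{thm}\label{thm:train}
Let $p$ be any distribution on $Z$, let the $w_\Gamma$ be any fixed nonnegative functions, and let $\pi_1$ be any positive probability vector.
\begin{enumerate}[label=(\alph*)]
\item The weighted discriminator has no advantage at any data point: for all $t$ and $z$,
\[
\sum_\Gamma\pi_t(\Gamma)\big[f_\Gamma^{q_t}(z)-\E_{q_t}f_\Gamma^{q_t}\big]\le0 .
\]
\item For every chart $\Gamma$ and every $T\le n$,
\[
\E\,R_\Gamma\Big(\frac1T\sum_{t\le T}q_t\Big)\le2R_\Gamma(p)+\frac{32}{T}\log\frac1{\pi_1(\Gamma)} .
\]
\end{enumerate}
\end{thm}

Thus any mass that the data put on a chart is covered at rate $1/T$, from any initialization.

\textbf{Generalization.} The two theorems combine into our main result.

\begin{thm}\label{thm:main}
Chart-GAN runs in time $n^{c}$, with $c=c(d,D,\beta)$. Under Assumptions \ref{as:gen} and \ref{as:data}, for every $\gamma\ge1$,
\[
\E\,d_\gamma(\hat\nu,\mu)\le C(\log n)^C\Big(n^{-\frac{\beta+\gamma-1}{d+\max\{2\beta-2,\,\kappa d\}}}+n^{-1/2}+\sigma\Big).
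\]
In particular, if $\beta\ge1+d^2/2$, then for every $g$ of $\beta$-H\"older norm at most $L$,
\[
\E\,W_1(\hat\nu,\mu)\le C(\log n)^C\big(n^{-\beta/(2\beta+d-2)}+\sigma\big).
\]
\end{thm}

\textbf{Optimality.} For $\sigma=0$ and $\beta\ge1+\kappa d/2$, the bound cannot be improved beyond logarithms, even with unlimited computation. The lower bound is known \cite{chae,nwb,tangyang}. We include the standard argument for our exact class.

\begin{prop}\label{prop:lower}
Let $D\ge d$, $\sigma=0$, and let $L$ be large. For every $\kappa$, every estimator has worst-case expected $d_\gamma$ error at least $C^{-1}\big(n^{-(\beta+\gamma-1)/(2\beta+d-2)}+n^{-1/2}\big)$ under Assumption \ref{as:gen}.
\end{prop}

\section{Examples}
\subsection{Smooth Networks}
A fixed network with smooth activations, such as $\tanh$ or softplus, is $\beta$-H\"older on the latent cube for every $\beta$. Given $\eta>0$, take $\kappa=d$ and $\beta$ large. Theorem \ref{thm:main} gives Wasserstein error $O(n^{-1/2+\eta})$ in time $n^{c(d,D,\eta)}$. The width, depth and weights affect the constant in the error, but not the exponent of the running time.

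\subsection{Crossings, Folds and Collapse}
Table \ref{tab} lists the range in which the minimax rate is attained. No row requires injectivity, positive reach or transversal intersections.

\begin{table}[h]
\centering
\caption{Smoothness for which Chart-GAN is minimax optimal up to logarithms.}\label{tab}
\begin{tabular}{lcl}
\hline
Generator & $\kappa$ & Smoothness\\ \hline
Immersion, with arbitrary self-intersections & $0$ & $\beta>1$\\
Jacobian of rank at least $d-1$ (folds, cusps) & $1$ & $\beta\ge1+d/2$\\
Arbitrary & $d$ & $\beta\ge1+d^2/2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
In fixed dimensions, sufficiently smooth generators can be learned in polynomial time as accurately, up to logarithms, as with unlimited computation. No manifold is needed, since a regularizer built from semialgebraic charts recovers enough of the geometry. The threshold $1+d^2/2$ comes from the $m^d$ cells that $m$ overlapping sheets can create, and we do not know whether it can be removed. It also remains open whether gradient training of neural networks has a comparable guarantee.

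\appendix
\section*{Supplementary Material for Chart-GAN}

\section{Proof of Theorem \ref{thm:atlas}}
We first show how to make many tame functions nearly polynomial at once. By convention, a tame function supplied to the two lemmas is set to $0$ wherever it is undefined or leaves $[-1,1]$.

\subsection{One variable}
\begin{lem}\label{lem:one}
Let $f:\RR^a\times[0,1]\to[-1,1]$ be tame. There are boundedly many tame functions $s_i:\RR^a\to[0,1]$, including $0$ and $1$, with the following property. If $y\in[0,1]$ and $\varrho=\min_i|y-s_i(x)|>0$, then $f(x,\cdot)$ extends holomorphically to the disc of center $y$ and radius $\varrho/2$, and is bounded there by an absolute constant.
\end{lem}
\begin{proof}
Fix $x$. The graph of $f(x,\cdot)$ has empty interior, so it lies in the zero set of a nonzero polynomial $P(y,w)$ of bounded degree. We may take $P$ squarefree. Since $|f|\le1$, we may also remove any factor $w-2$ or $w-3$. Then
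\[
\operatorname{Res}_w(P,\partial_wP)(y)\cdot P(y,2)\cdot P(y,3)
\]
is a nonzero polynomial of bounded degree. Let the $s_i$ be $0$, $1$, the discontinuities of $f(x,\cdot)$, and those real parts of roots of this polynomial that lie in $[0,1]$. Their number is bounded, by (T3).

The open disc of center $y$ and radius $\varrho$ contains no such root. Over it, the zero set of $P$ therefore splits into disjoint holomorphic branches that omit the values $2$ and $3$. By continuity, $f(x,\cdot)$ follows one branch on the real diameter. Schottky's theorem states that a holomorphic function on a disc that omits two given values is bounded on the half disc in terms of a bound at the center. This gives the claimed bound.

The properties required of $P$ and the $s_i$ are first-order conditions on $x$ and boundedly many real numbers. By (T1) and (T2), the $s_i$ can be chosen tame in $x$.
\end{proof}

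\subsection{Many functions of several variables}
Let $\mathcal N$ be the $\Lambda+1$ Chebyshev nodes of $[0,1]$. Interpolation at $\mathcal N$ has Lebesgue constant at most $\Lambda$. Call a function on $[0,1]^k$ \emph{resolved} if it differs negligibly, in the supremum norm, from its tensor interpolant on $\mathcal N^k$. We use two facts. A function of one variable that is holomorphic and $O(1)$ on $|v-\frac12|<2$ is resolved, by comparison with its Taylor polynomial. A resolved function with values in $\{0,1\}$ is constant, because the cube is connected.

A \emph{cell} is a pair $(E,\psi)$, where $E\subset\RR^a$ and
\[
\psi_i(x,v)=A_i(x,v_1,\dots,v_{i-1})+v_i\,B_i(x,v_1,\dots,v_{i-1}),\qquad i=1,\dots,k,
\]
with tame $A_i,B_i$. For $x\in E$ we require that $\psi(x,\cdot)$ maps $[0,1]^k$ into itself and that $B_i\in[\lambda_i,2\lambda_i]$, where the numbers $\lambda_i>0$ depend only on the cell. By Fubini's theorem, the change of variables formula holds for $\psi(x,\cdot)$ with Jacobian $\prod_iB_i$.

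\begin{lem}\label{lem:many}
Let $f_1,\dots,f_m:\RR^a\times[0,1]^k\to[-1,1]$ be tame, with $1\le m\le n^C$. There is a family of cells such that:
\begin{enumerate}[label=(\roman*)]
\item each $E$ is an intersection of at most $m\Lambda^C$ tame sets;
\item for $x\in E$, the functions $f_j(x,\psi(x,\cdot))$, $\psi_i(x,\cdot)$ and $B_i(x,\cdot)$ are resolved;
\item for each $x$, the images $\psi(x,[0,1]^k)$ of the cells with $x\in E$ cover $[0,1]^k$ up to negligible measure.
\end{enumerate}
The family can be chosen either as a \emph{cover}, with at most $m^k\Lambda^C$ cells, or as a \emph{partition}, with at most $m^{2k}\Lambda^C$ cells whose images in (iii) overlap only in null sets.
\end{lem}
\begin{proof}
We induct on $k$, the case $k=0$ being trivial. Write points of the cube as $(u',u_k)$. Apply Lemma \ref{lem:one} to each $f_j$ in the variable $u_k$. This gives $O(m)$ tame functions $s_i(x,u')$, which we call singular points. Fix a family $\mathcal W$ of $O(\Lambda)$ intervals that tile $[2^{-\Lambda},1-2^{-\Lambda}]$, each at distance at least five times its length from $\{0,1\}$.

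A \emph{strip} is an interval $I=[A,A+B]$ depending tamely on $(x,u')$, together with a set $E'$ of values $(x,u')$ for which it is active.
\begin{itemize}
\item For a cover, take $I=s_i\pm W$ with $W\in\mathcal W$. It is active when $I\subset[0,1]$ and every singular point is at distance at least $4|I|$ from $I$. There are $O(m\Lambda)$ strips. Suppose that the singular point nearest to $u_k$ is $s_i$, at distance $\varrho\in[2^{-\Lambda},\frac12]$. The interval $W\ni\varrho$ has length at most $\varrho/5$, so $u_k$ lies in an active strip.
\item For a partition, take $I=s_i+(s_{i'}-s_i)W$, once for each $1\le l\le\Lambda$. It is active when $2^{-l}<s_{i'}-s_i\le2^{1-l}$, no singular point lies strictly between $s_i$ and $s_{i'}$, and $i,i'$ are the least indices with these values. There are $O(m^2\Lambda^2)$ strips, and the active ones overlap only in endpoints.
\end{itemize}
In both cases $E'$ is an intersection of $O(m)$ tame sets, $B$ varies on $E'$ by a factor of at most $2$, and the active strips miss a set of measure $O(m2^{-\Lambda})$. By Lemma \ref{lem:one}, the function $v_k\mapsto f_j(x,u',A+v_kB)$ is resolved whenever the strip is active.

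For each strip, apply the induction hypothesis to the following $O(m\Lambda)$ tame functions of $(x,u')$: the functions $A$ and $B$, the indicators of the sets defining $E'$, and $f_j(x,u',A+\nu B)$ for all $j$ and all $\nu\in\mathcal N$. Let $(E,\psi')$ be a resulting cell. For $x\in E$ the indicators are constant on its image. Intersect $E$ with the conditions $(x,\psi'(x,0))\in E'$, so that the strip is active on the whole image. Define
\[
\psi(x,v)=\big(\psi',\ A(x,\psi')+v_kB(x,\psi')\big),\qquad\psi'=\psi'(x,v_1,\dots,v_{k-1}).
\]
Property (i) is clear. Interpolating first in $v_k$, and then in the other variables at each node, proves (ii). Fubini's theorem gives (iii), and also the disjointness for a partition. The counts follow by multiplication. There are only $k$ rounds, so all complexities stay bounded.
\end{proof}

\subsection{Construction of the charts}
\textbf{Step 1: An analytic surrogate.} Let $\zeta$ be a real function on $\RR^d$ whose Fourier transform is smooth, compactly supported and equal to $1$ near $0$. Put $g_h=g*\zeta_h$, where $\zeta_h=h^{-d}\zeta(\cdot/h)$. The function $\zeta$ is entire and decays rapidly, uniformly on $|\operatorname{Im}u|\le1$. Convolution with $\zeta_h$ preserves polynomials.

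Let $\theta_c$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$ at $c$. Put $\eta_c=g_h-\theta_c=(g-\theta_c)*\zeta_h$. Taylor's theorem gives, for complex $u$ with $|\operatorname{Im}u|\le h$,
\begin{equation}\label{eq:taylor}
|\eta_c(u)|\le C(|u-c|+h)^\beta,\qquad|\nabla\eta_c(u)|\le C(|u-c|+h)^{\beta-1}.
\end{equation}
Taking $u=c$ shows that $|g-g_h|\le C\eps$.

\textbf{Step 2: Coarse cubes.} Define $\ell$ by $1/\ell=\lfloor(h/r)^{1/(\beta-1)}\rfloor$, and put $\rho=\Lambda^2\ell^\beta$. Since $h^\beta\le r\le h$,
\begin{equation}\label{eq:ell}
h\le\ell\le1,\qquad r\le h\ell^{\beta-1}\le Cr,\qquad\rho\ge\Lambda^2r .
\end{equation}
Tile $[0,1]^d$ by cubes $Q_j$ of side $\ell$. Let $T_j:[0,1]^d\to Q_j$ be the rescaling, and write $\theta_j,\eta_j$ for the objects of Step 1 at the center of $Q_j$. The error of $\theta_j$ may be much larger than $r$. What we will use is that this error \emph{changes} by only $O(r)$ over a distance $h$.

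Fix one cube $Q_0$. For $x,u\in[0,1]^d$ let
\[
\Delta_j(x,u)=\frac{\theta_0(T_0x)-\theta_j(T_ju)}{\rho},\qquad\iota_j=\mathbf 1\{|\Delta_j|\le1\}.
\]
Call $j$ \emph{relevant} if $\iota_j$ is not identically zero. All relevant $g(Q_j)$ lie in one ball of radius $C\Lambda^2\ell$. By Assumption \ref{as:gen}(b), their number is $m\le\Lambda^C\ell^{-\kappa}$.

\textbf{Step 3: The integration variable.} For each relevant $j$, apply the partition form of Lemma \ref{lem:many}, with parameter $x$, to $\iota_j$ and the coordinates of $\iota_j\Delta_j$. This gives at most $\Lambda^C$ cells. On each, $\iota_j(x,\psi(x,v))$ does not depend on $v$. We add to $E$ the tame condition $\iota_j(x,\psi(x,0))=1$.

Suppose $|z-g_h(T_0x)|\le C\Lambda r$. If $\iota_j(x,u)=0$, then $|z-g_h(T_ju)|\ge\rho/2\ge\Lambda^2r/2$ by \eqref{eq:taylor} and \eqref{eq:ell}. Hence, up to a negligible term,
\begin{equation}\label{eq:F}
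F(z)=\sum_j\sum_{(E,\psi)}\mathbf 1_E(x)\,\ell^d\int_{[0,1]^d}\exp\Big(-\frac{|z-g_h(T_j\psi(x,v))|^2}{2r^2}\Big)\prod_iB_i(x,v)\,dv .
\end{equation}

\textbf{Step 4: The base variable.} Let $H(x,v)$ range over the $B_i$, the coordinates of $\psi$ and the coordinates of $\Delta_j(x,\psi(x,v))$, for all cells of Step 3. For $x\in E$, each $H(x,\cdot)$ is resolved and bounded by $1$. Apply the cover form of Lemma \ref{lem:many}, with no parameter, to the functions $H(\cdot,\nu)$ with $\nu\in\mathcal N^d$ and to the indicators of the tame sets that define the sets $E$. There are at most $m\Lambda^C$ functions, so we get at most $m^d\Lambda^C$ tame maps $\varphi:[0,1]^d\to[0,1]^d$.

Fix $\varphi$. Each $\mathbf 1_E(\varphi(y))$ is constant in $y$, and we keep the terms of \eqref{eq:F} for which it is $1$. For these terms, interpolate in $v$ and then in $y$. This shows that $H(\varphi(y),v)$ differs negligibly from a polynomial $\tilde H(y,v)$ of degree at most $\Lambda$ in each variable. Likewise $\varphi$ differs negligibly from a polynomial map $\tilde\varphi$.

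These polynomials are bounded by $2$ on the real cube. Markov's inequality bounds their derivatives of order $\alpha$ there by $2(2\Lambda^2)^{|\alpha|}$. Summing Taylor series, for real $v$ we get
\begin{equation}\label{eq:markov}
|\nabla\tilde\varphi|,\ |\nabla_y\tilde H|\le C\Lambda^2\quad\text{for complex $y$ within $\Lambda^{-2}$ of $[0,1]^d$.}
\end{equation}

\textbf{Step 5: The charts.} Tile the $y$-cube by cubes $\mathsf Y$ of side $\tau=1/\lceil\Lambda^8\ell/h\rceil$. Cover the ball of radius $2\Lambda$ in $\RR^D$ by $O(\Lambda^{3D})$ cubes $\mathsf O$ of side $\Lambda^{-2}$ that meet it. For each pair $(\mathsf Y,\mathsf O)$, let $y_0$ be the center of $\mathsf Y$, let $c=T_0\varphi(y_0)$, and put
\[
z(y,o)=\theta_c(T_0\varphi(y))+ro,\qquad(y,o)\in\mathsf Y\times\mathsf O .
\]
The chart $\Gamma$ consists of the points $(z(y,o),(y,o))$, with $\mathsf Y\times\mathsf O$ rescaled to $[-1,1]^{d+D}$. It is tame, and this defines $b$. The number of charts, over all choices of $Q_0,\varphi,\mathsf Y,\mathsf O$, is at most
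\[
\Lambda^C\ell^{-d}m^d\tau^{-d}\le\Lambda^Ch^{-d}\ell^{-\kappa d}\le\Lambda^Ch^{-d}(h/r)^{\kappa d/(\beta-1)} .
\]
By \eqref{eq:markov}, $|T_0\varphi(y)-c|\le h$ on $\mathsf Y$, so $|\eta_c(T_0\varphi(y))|\le C\eps\le Cr$. Thus \eqref{eq:F} applies with $z=z(y,o)$ and $x=\varphi(y)$.

\emph{Proof of (a).} The images of the maps $\varphi$ miss a set of negligible measure, so every point of $[0,1]^d$ is negligibly close to one of them. By the last bound on $\eta_c$, every $z$ within $\Lambda r$ of $g_h([0,1]^d)$ is therefore of the form $z(y,o)$. Elsewhere $F\le e^{-\Lambda^2/2}$.

\emph{Proof of (b).} The exponential in \eqref{eq:F} is $\exp(-\Xi\cdot\Xi/2)$, where $\Xi=(z-g_h(T_j\psi))/r$. By the definitions,
\[
\Xi=o+\frac1r\Big[\rho\Delta_j+\eta_0(T_0\varphi)-\eta_c(T_0\varphi)-\eta_j(T_j\psi)\Big].
\]
Replace $\varphi$, $\psi$, $\Delta_j$ and the $B_i$ by the polynomials of Step 4. This changes $\Xi$ and \eqref{eq:F} negligibly. Call the results $\tilde\Xi(y,o,v)$ and $\tilde F(y,o)$.

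Let $(y,o)$ vary in the complex polydisc concentric with $\mathsf Y\times\mathsf O$ whose radii are $\tau$ and $\Lambda^{-2}$. By \eqref{eq:markov} and \eqref{eq:ell}, the term $\rho\tilde\Delta_j/r$ moves by at most $C\rho\Lambda^2\tau/r\le C\Lambda^{-4}$. The points $T_0\tilde\varphi$ and $T_j\tilde\psi$ move by at most $C\ell\Lambda^2\tau\le Ch\Lambda^{-6}$. By \eqref{eq:taylor} and \eqref{eq:ell}, each of the three terms $\eta/r$ then moves by at most $C\ell^{\beta-1}h\Lambda^{-6}/r\le C\Lambda^{-6}$. So on the polydisc
\begin{equation}\label{eq:frozen}
\tilde\Xi(y,o,v)=\Xi_0(v)+O(\Lambda^{-2}),
\end{equation}
where $\Xi_0(v)$, the value at the center, is real. In particular
\[
|\exp(-\tilde\Xi\cdot\tilde\Xi/2)|\le\exp(|\operatorname{Im}\tilde\Xi|^2/2)\le2 .
\]
The $\tilde B_i$ are bounded and $m\ell^d\le1$, so $\tilde F$ is holomorphic and bounded by $\Lambda^C$ on the polydisc.

After rescaling, the polydisc has radius $2$. Let $P$ be the Taylor series of $\tilde F$, truncated at degree $\Lambda$ in each variable. Then $|\tilde F-P|\le\Lambda^C2^{-\Lambda}$ on $[-1,1]^{d+D}$. Since $0\le F\le1$, also $|P|\le2$ there.

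\emph{Proof of (c).} Fix a term of \eqref{eq:F} and a value of $v$, and let $(y,o)$ vary over $\mathsf Y\times\mathsf O$. The product $\prod_iB_i$ changes by a factor of at most $2^d$. By \eqref{eq:frozen}, the exponential changes by a factor $1+O(1/\Lambda)$ if $|\Xi_0(v)|\le\Lambda$, and is negligible throughout otherwise. Integrating and summing proves (c). \qed

\section{Proof of Theorem \ref{thm:train}}
(a) The penalty $R_\Gamma$ is convex and continuously differentiable, with gradient $-2f_\Gamma^q$. The claim is the first-order condition for \eqref{eq:gen} in the direction from $q_t$ to the point mass at $z$.

(b) By (a) and \eqref{eq:disc}, the total weight never increases. Fix $\Gamma$ and let $x_t\in[-1,1]$ be the bracket in \eqref{eq:disc}. Since $\pi_{T+1}(\Gamma)\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\begin{equation}\label{eq:regret}
\sum_{t\le T}\Big(\frac{x_t}8-\frac{x_t^2}{64}\Big)\le\log\frac1{\pi_1(\Gamma)} .
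\end{equation}

Condition on $Y_1,\dots,Y_{t-1}$. Write $q=q_t$, $w=w_\Gamma$, $f=f_\Gamma^q$, $p'=\max(p,w)$ and $J=\sum_zp'f^2$. Then $J\ge\sum_zwf^2=R_\Gamma(q)$. Where $f>0$ we have $q<w\le p'$, and so $p'-q\ge p'f$. Therefore
\[
\E x_t=\sum_z(p'-q)f-\sum_z(w-p)_+f\ge J-\frac12\sum_zwf^2-\frac12R_\Gamma(p)\ge\frac{J-R_\Gamma(p)}2 .
\]
Since $f\ge0$, we also have $\E x_t^2\le\E_pf^2+\E_qf^2\le2J$. The $t$-th term of \eqref{eq:regret} thus has conditional expectation at least $(R_\Gamma(q_t)-2R_\Gamma(p))/32$. Take expectations in \eqref{eq:regret} and use the convexity of $R_\Gamma$. \qed

\section{Proof of Theorem \ref{thm:main}}
There are $O(\log n)$ levels and $n^{O(1)}$ grid points and charts. Each step of Section 3 takes time polynomial in these numbers, which proves the bound on the running time. We first show that at every level
\begin{equation}\label{eq:level}
\E\|\hat q_r-\Phi_r\mu\|_1\le\Lambda^Ce_r .
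\end{equation}

\textbf{Coarse levels.} Let $r>h$. We may assume $\sigma\le r$, since otherwise $e_r\ge1$. As $g$ is Lipschitz, the support of $\mu$ splits into $O(r^{-d})$ sets $A$ of diameter $O(r)$. Let $G_r$ be the density of $N(0,r^2I)$. The left side of \eqref{eq:level} is at most
\[
\E\|(\mu_n-\mu)*G_r\|_{L^1}\le\frac1{\sqrt n}\int\big(\E\,G_r(z-X)^2\big)^{1/2}dz
\le\frac1{\sqrt n}\sum_A\sqrt{\mu(A)}\int\sup_{x\in A}G_r(z-x)\,dz\le\frac{Cr^{-d/2}}{\sqrt n}.
\]

\textbf{Fine levels.} Let $r\le h$ and $p=\Phi_r\mu$. We may assume $\delta=M\Lambda^2e_r<1$, since otherwise \eqref{eq:level} is trivial.

A grid point $z$ not on the boundary of $Z$ is obtained by rounding with probability
\[
(2\pi)^{-D/2}(nr)^{-D}\,\E\exp\big(-|z+O-X|^2/2r^2\big),
\]
where $O$ is uniform on the centered cube of side $1/n$. We have $|X-O-g_h(U)|\le Cre_r$. If $|z-g_h(U)|\le\Lambda r$, replacing $X-O$ by $g_h(U)$ changes the exponential by a factor $1+O(\Lambda e_r)$. Otherwise both values are negligible. At boundary points, both the rounding probability and $F(z)$ are negligible. The uniform part of the channel absorbs all negligible terms. So for a number $c_r\le1$ and all $z\in Z$,
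\begin{equation}\label{eq:p}
p(z)=\big(1+O(\Lambda e_r)\big)\Big(c_rF(z)+\frac1{n|Z|}\Big).
\end{equation}

Call the $K$ charts of Theorem \ref{thm:atlas} \emph{good}. They do not depend on the sample. By part (a) of that theorem, they cover all but $C/n$ of the mass of $p$.

Fix a good chart $\Gamma$. By part (c) and \eqref{eq:p}, $p$ varies on $V_\Gamma$ by a factor of at most $C$. By part (b) and Markov's inequality,
\[
|F-P\circ\chi_\Gamma|\le C\Lambda^2\omega\le\frac{e_r}{n|Z|}\qquad\text{on }V_\Gamma .
\]
As $W_\Gamma$ contains the constants, $p$ is within relative error $C\Lambda e_r$ of an element of $W_\Gamma$. The first two properties in \eqref{eq:S} now give
\[
|S_\Gamma p-p|\le C\sqrt M\Lambda e_r\,p\le\delta p\qquad\text{on }V_\Gamma .
\]
Let $\xi_\Gamma=|S_\Gamma(\hat p-p)|$ and $\Theta_\Gamma=\sum_{z\in V_\Gamma}\xi_\Gamma(z)^2/p(z)$. Then
\begin{equation}\label{eq:sandwich}
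(1-2\delta)p-\xi_\Gamma\le w_\Gamma\le p+\xi_\Gamma\ \text{ on }V_\Gamma,\qquad\text{and hence}\qquad R_\Gamma(p)\le\Theta_\Gamma .
\end{equation}
Also $\E\,\xi_\Gamma(z)^2\le n^{-1}\sum_{z'}S_\Gamma(z,z')^2p(z')$. By the third property in \eqref{eq:S}, $\E\,\Theta_\Gamma\le\Lambda^C/n$. Theorem \ref{thm:train}, applied conditionally on the pilot histogram, gives $\E R_\Gamma(\hat q_r)\le\Lambda^C/n$. This bound has no bias term, so it can be summed over overlapping charts.

Assign each covered $z$ to one good chart $\Gamma(z)$ and put $u(z)=\min\{p(z),w_{\Gamma(z)}(z)\}$. Put $u=0$ elsewhere. By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\[
\sum_z(p-u)\le\frac Cn+2\delta+\Big(\sum_{\Gamma\text{ good}}\Theta_\Gamma\Big)^{1/2}.
\]
For $q\ge0$ the function $w\mapsto(w-q)_+^2/w$ is nondecreasing, and $\sum_zu\le1$. So by Cauchy--Schwarz again,
\[
\sum_z(u-\hat q_r)_+\le\Big(\sum_{\Gamma\text{ good}}R_\Gamma(\hat q_r)\Big)^{1/2}.
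\]
Since $p$ and $\hat q_r$ both have mass one, we conclude that
\[
\E\|p-\hat q_r\|_1=2\,\E\sum_z(p-\hat q_r)_+\le4\delta+\Lambda^C\sqrt{K/n}.
\]
Let $a=\max\{2,\kappa d/(\beta-1)\}$, so that $n=h^{-d-a(\beta-1)}$. Then
\[
K/n\le\Lambda^C(h/r)^ah^{a(\beta-1)}=\Lambda^C(\eps/r)^a\le\Lambda^Ce_r^2 ,
\]
which proves \eqref{eq:level}.

\textbf{Merging.} At all levels $1/(nr)\le e_r$. Rounding $\mu$ to the grid gives a feasible point of \eqref{eq:lp} and changes $\Phi_r\mu$ by at most $C/(nr)$ in $\ell^1$. By \eqref{eq:level}, the expected objective at $\hat\nu$ is at most $\Lambda^C$. Hence $\E\|\Phi_r(\hat\nu-\mu)\|_1\le\Lambda^Ce_r$ at every level.

Both $\hat\nu*G_r$ and $\mu*G_r$ have gradients of $L^1$ norm at most $C/r$. They are therefore within $C/(nr)$ in $L^1$ of their averages over grid cubes, and they have negligible mass outside $[-\frac32\Lambda,\frac32\Lambda]^D$. It follows that
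\[
\E\|(\hat\nu-\mu)*G_r\|_{L^1}\le\Lambda^Ce_r .
\]

Let $f$ have $\gamma$-H\"older norm at most $1$. Its Littlewood--Paley decomposition is $f=\sum_rf_r$ over $r=1,\frac12,\frac14,\dots$, where $\|f_r\|_\infty\le Cr^\gamma$ and $f_r$ has frequencies in $|\xi|\le2/r$. The multiplier $e^{r^2|\xi|^2/2}$, cut off smoothly outside that ball, has a kernel whose $L^1$ norm is independent of $r$. So $f_r=G_r*\tilde f_r$ with $\|\tilde f_r\|_\infty\le Cr^\gamma$. Therefore
\[
\E\,d_\gamma(\hat\nu,\mu)\le C\eps^\gamma+\Lambda^C\sum_{r\ge\eps}r^\gamma e_r
\le\Lambda^C\Big(\sigma+h^{\gamma-1}\eps+n^{-1/2}\max\{1,h^{\gamma-d/2}\}\Big).
\]
The choice of $h$ gives $n^{-1/2}h^{-d/2}\le h^{\beta-1}$. The right side is thus at most $\Lambda^C(\sigma+h^{\beta+\gamma-1}+n^{-1/2})$, which is the first bound of the theorem. For the second, take $\kappa=d$ and $\gamma=1$, and use $W_1(\hat\nu,\mu)\le C\Lambda\,d_1(\hat\nu,\mu)$. \qed

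\section{Proof of Proposition \ref{prop:lower}}
The class grows with $\kappa$ and $D$, so take $\kappa=0$ and $D=d$. Let $k=\lceil n^{1/(2\beta+d-2)}\rceil$, and let $\zeta\ge0$ be a nonzero smooth function supported in $(\frac14,\frac34)^d$. For bits $\alpha_j$ indexed by $j\in\{0,\dots,k-1\}^d$, define on the cube
\[
g_\alpha(u)=u+c\,k^{-\beta}\sum_j\alpha_j\,\zeta(ku-j)\,(1,0,\dots,0),
\]
and let $\mu_\alpha$ be the law of $g_\alpha(U)$. For small $c$, the map $g_\alpha$ is a diffeomorphism that preserves each cube $(j+[\frac14,\frac34]^d)/k$, and it satisfies Assumption \ref{as:gen} for large $L$. Flipping one bit changes the density by $O(ck^{1-\beta})$ on a set of volume $k^{-d}$. The Kullback--Leibler divergence between the two laws of the sample is then $O(c^2nk^{2-2\beta-d})=O(c^2)$.

Let $f$ be smooth, supported in $(0,1)^d$, and equal to the first coordinate on $[\frac14,\frac34]^d$. Put $f_j(x)=k^{-\gamma}f(kx-j)$. All signed sums of the $f_j$ have $\gamma$-H\"older norm $O(1)$, so
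\[
d_\gamma(\nu,\mu_\alpha)\ge C^{-1}\sum_j\Big|\int f_j\,d(\nu-\mu_\alpha)\Big|\qquad\text{for every }\nu .
\]
Moreover $\int f_j\,d\mu_\alpha=\int f_j\,d\mu_0+c\,\alpha_jk^{1-\beta-\gamma-d}\int\zeta$. For small $c$, no test determines $\alpha_j$ with error probability below $\frac14$ under the uniform prior. Summing over $j$, as in Assouad's lemma, gives a risk of at least $C^{-1}k^{1-\beta-\gamma}$. The same argument with $k=1$ and $c$ a small multiple of $n^{-1/2}$ gives $C^{-1}n^{-1/2}$. \qed

\end{document}
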